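# Global Dynamics of Signal Propagation Reveal Three Phases of Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-depth behavior of tokens and gradients in wide, randomly initialized transformers with softmax attention, tanh MLP blocks and residual connections. Cowsik et al. (2024) predicted an order–chaos transition for this model by assuming permutation symmetric tokens and a concentrated softmax denominator. We remove both assumptions. At every fixed softmax temperature, and from every input with no two collinear tokens, the token geometry approaches one explicit permutation symmetric configuration, with an error that vanishes as the number of tokens grows. Two explicit thresholds separate three phases: orthogonal tokens, a regular simplex with positive overlaps, and collapse. We also compute the gradient exponent along the true dynamics in every phase. It is always strictly positive, so the angle and gradient exponents never vanish together in this model.

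## 1. Introduction and Related Work

Signal propagation in random MLPs is governed by a scalar correlation map, whose fixed points distinguish an ordered from a chaotic phase (Poole et al., 2016; Schoenholz et al., 2017). Cowsik et al. (2024) carried this picture over to transformers. Their central result is a two-variable update map for $n$ tokens, with collapse in one phase and a regular simplex in the other. The derivation assumes that the tokens already form a simplex and that the softmax denominator can be averaged separately. Restoration of a broken symmetry is supported by simulation. Their gradient exponent is computed at the collapsed state, even where that state is unstable.

Here we prove that the symmetric state is a global attractor, and we compute the gradient exponent on it. The main difficulty is that a single attention head remains random at infinite width, and it can amplify clusters at low temperature. We show that, with a probability bounded below *independently of $n$*, the head instead sends almost all tokens to nearly the same point. This lets us compare the full $n\times n$ dynamics with a monotone map of the plane.

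The closest rigorous work concerns continuous-depth limits.

- Koubbi et al. (2026, Theorem 2) control attention-only dynamics started from an exact simplex, over a bounded time interval.
- Agazzi et al. (2026) give sufficient conditions for collapse.
- Scardala et al. (2027) prove a local collapse criterion, and non-collapse on its other side. They compute transverse and longitudinal Jacobian exponents at the collapsed state, and show that the longitudinal one dominates.

These results do not identify the attractor or the gradient exponent of the chaotic phase. Giorlandino and Goldt (2025) and Alekseev (2026) derive long-context recursions for symmetric configurations by mean-field arguments, and Alekseev includes correlations between the Jacobians of different tokens. Sakai et al. (2025) and Zhu and Li (2027) establish infinite-width limits at fixed depth, and our Proposition 2.1 is of that known type. The scheme of reaching a stable region with positive probability and then staying there is standard in synchronization by noise (Flandoli et al., 2017).

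Section 2 defines the model. Section 3 develops the theory and states the main results, Theorems 3.5 and 3.6. Section 4 discusses trainability. The longer proofs are in the appendices.

## 2. Setup

We use the architecture of Cowsik et al. Let $\mathrm{Norm}(x)=\sqrt d\,x/|x|$. A layer applies

$$X\mapsto\tilde\alpha_AX+\alpha_A\mathrm{ATT}(\mathrm{Norm}X),\qquad X\mapsto\tilde\alpha_MX+\alpha_M\mathrm{MLP}(\mathrm{Norm}X).$$

Attention has one unmasked head, with logits $(W_QY_i)\cdot(W_KY_j)/\sqrt d$ and value matrix $W_V$. The MLP is $W^\ell\tanh(\cdots W^1\tanh(W^0y))$, with $\ell\ge1$. All weights are independent centered Gaussians. Their variances are $\sigma/d$ for $W_Q,W_K$, $1/d$ for $W_V$, and $\sigma_w^2/d$ for the $W^j$. Put

$$a=\tilde\alpha_A^2,\quad b=\alpha_A^2,\quad \hat a=\tilde\alpha_M^2,\quad \kappa=a\hat a,\quad\beta=b/a .$$

Throughout, $a,\hat a,b,\alpha_M,\sigma_w>0$, $\kappa<1$, $n\ge2$, and $\sigma\ge0$ is arbitrary.

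The MLP kernel is $M=\alpha_M^2\sigma_w^2k_\ell$. Here $k_0(c)=c$ and $k_j(c)=\mathbb E\tanh Z\tanh Z'$, where $Z,Z'$ are centered Gaussians with variance $\sigma_w^2k_{j-1}(1)$ and covariance $\sigma_w^2k_{j-1}(c)$. Write $M(c)=\sum_km_kc^k$ and $M_1=M(1)$. The $m_k$ are nonnegative (Lemma 3.3).

At infinite width the rescaled tokens live in a Hilbert space. Let $C$ be their Gram matrix, $q_i=C_{ii}$, $Y_i=X_i/\sqrt{q_i}$, and $R_{ij}=Y_i\cdot Y_j$. Each layer draws a new standard Gaussian linear functional $G$ and sets

$$A_{ij}\propto e^{\sigma G(Y_i\otimes Y_j)},\quad o_i=\sum_jA_{ij}Y_j,\quad X_i'=\sqrt aX_i\oplus\sqrt b\,o_i,\quad X_i''=\sqrt{\hat a}X_i'\oplus\Phi(Y_i'),\tag{1}$$

where $\Phi(y)=\bigoplus_k\sqrt{m_k}\,y^{\otimes k}$ and the rows of $A$ sum to one. Thus $C_t$ is the Markov chain

$$C'=aC+bO,\qquad O=ARA^\top,\qquad C''=\hat aC'+M(R'),\tag{2}$$

with $M$ applied entrywise. Tangent vectors $\Xi_i$ evolve by differentiating (1) with $G$ fixed. Initially they are orthonormal and orthogonal to all tokens. We write $\|\Xi\|^2=n^{-1}\sum_i|\Xi_i|^2$.

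**Proposition 2.1.** *Fix $n$ and $L$, and suppose that the input Gram matrices divided by $d$ converge to $C_0$, which has positive diagonal. Let $J_L$ be the input–output Jacobian and $\xi$ an independent standard Gaussian vector in $\mathbb R^{nd}$. As $d\to\infty$, the normalized Gram matrices at layers $t\le L$, together with $|J_L\xi|^2/(nd)$, converge in law to $((C_t)_{t\le L},\|\Xi_L\|^2)$.*

The proof is in Appendix A. An input is **admissible** if its tokens are nonzero and $|R_{ij}|<1$ for $i\ne j$. Some restriction is necessary, since equal tokens stay equal and configurations symmetric under $x\mapsto-x$ stay symmetric.

For a matrix $H$, we write $\langle H\rangle$ for its mean entry, $\|H\|_2$ for its root mean square entry, and $\|H\|_\infty$ for its largest absolute entry. Matrix inequalities are entrywise unless stated otherwise. A bar denotes an average over tokens. Constants $K$ may change from line to line and do not depend on $n$.

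## 3. Theory of Transformer Signal Propagation

### 3.1 Evolution Under Attention

Let $w_{ij}=nA_{ij}$ and $\Delta=\|R-\langle R\rangle\|_2\le1$. The first lemma replaces the assumption on the softmax denominator.

**Lemma 3.1.** *For every $R$ and all indices, equal or not:*

*(a) $\mathbb Ew_{ij}^s\le e^{2\sigma^2s^2}$ for $|s|\ge1$.*

*(b) $\mathbb E|(AHA^\top)_{ik}-\langle H\rangle|^2\le K\Delta\|H-\langle H\rangle\|_2^2$ for every deterministic $H$.*

*(c) If $R\ge0$, then $\mathbb EO_{ik}\le K\langle R\rangle$ and $\mathbb EO_{ik}^{-1}\le K/\langle R\rangle$.*

*Proof.* (a) We have $w_{ij}^{-1}=\operatorname{avg}_l e^{\sigma G(Y_i\otimes(Y_l-Y_j))}$. Apply Jensen's inequality to $x^{-s}$ and use $|Y_l-Y_j|\le2$.

(b) Since $A$ is stochastic, we may assume $\langle H\rangle=0$. Put $\tilde Y_j=Y_j-\bar Y$ and $f_{ij}=e^{\sigma G(Y_i\otimes\tilde Y_j)}$. By Jensen's inequality $\operatorname{avg}_jf_{ij}\ge1$, so

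$$|(AHA^\top)_{ik}|\le|\operatorname{avg}_{j,l}f_{ij}f_{kl}H_{jl}|.$$

The second moment of the right side is

$$\operatorname{avg}_{j,l,j',l'}H_{jl}H_{j'l'}\exp\Big(\tfrac{\sigma^2}2\big|Y_i\otimes(\tilde Y_j+\tilde Y_{j'})+Y_k\otimes(\tilde Y_l+\tilde Y_{l'})\big|^2\Big).$$

Expand the square. Each inner product $\tilde Y_j\cdot\tilde Y_l$ has root mean square at most $\Delta$. Each $|\tilde Y_j|^2$ is within $2\Delta$ of $1-\langle R\rangle$ in root mean square. The exponent is bounded, so the exponential is within $K\Delta$ of a constant in root mean square. The constant contributes zero, and Cauchy–Schwarz finishes the proof.

(c) The ratio $O_{ik}/\langle R\rangle$ is a convex combination of the $w_{ij}w_{kl}$, with deterministic weights. Apply (a) and Jensen's inequality. ∎

Part (b) is useful only near a symmetric configuration. The next lemma works far from one. Its pigeonhole step is the familiar energy increment device of regularity lemmas.

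**Lemma 3.2.** *For $\varepsilon,\delta\in(0,1)$ there is $\mathsf p=\mathsf p(\varepsilon,\delta,\sigma)>0$ with the following property. Suppose $|e|\le1$ and $e\cdot Y_i\ge\delta$ for all $i\in I$. Then there is a vector $x$, with $\langle R\rangle\le|x|^2\le1$, such that with probability at least $\mathsf p$ we have $|o_i-x|\le\varepsilon$ for all but at most $\varepsilon n$ indices $i\in I$.*

*Proof.* For $\sigma=0$ take $x=\bar Y$. Otherwise define

$$\varrho(h)=\max\Big\{\Big|\sum_j\pi_jY_j\Big|:\ \mathrm{KL}(\pi\,\|\,\mathrm{uniform})\le h\Big\}.$$

This function is nondecreasing, satisfies $|\bar Y|\le\varrho\le1$, and is positive for $h>0$. By Lemma 3.1(a), choose $K_1$ so that for every $i$ and every fixed $\pi$, with probability at least $1-\varepsilon/2$,

$$\log\operatorname{avg}_jw_{ij}^2\le K_1,\qquad\sum_j\pi_j/w_{ij}\le K_1.\tag{3}$$

Set $\epsilon=\varepsilon^2/5$, $h_0=1$, $\Lambda_m=(h_m+K_1)/(\delta\epsilon)$ and $h_{m+1}=4\Lambda_m+K_1$. Some $m\le1/\epsilon$ satisfies $\varrho(h_{m+1})\le\varrho(h_m)+\epsilon$. Let $x=\sum\pi_jY_j$ attain $\varrho(h_m)$, and put $\hat x=x/|x|$.

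Shift $G$ by $(\Lambda_m/\sigma)\,e\otimes\hat x$. For $i\in I$, this multiplies $A_{ij}$ by $e^{s\hat x\cdot Y_j}$ before normalization, with $s\in[\delta\Lambda_m,\Lambda_m]$. Suppose (3) holds for the unshifted row $i$, and let $\tilde o_i$ be the shifted output.

The shifted row has relative entropy at most $4\Lambda_m+K_1$ with respect to the uniform law. Hence $|\tilde o_i|\le|x|+\epsilon$. Convexity in $s$ and Jensen's inequality give

$$s\,\hat x\cdot\tilde o_i\ge\log\sum_jA_{ij}e^{s\hat x\cdot Y_j}\ge s|x|-\mathrm{KL}(\pi\|A_i)\ge s|x|-h_m-K_1 .$$

Thus $\hat x\cdot\tilde o_i\ge|x|-\epsilon$. The two bounds yield $|\tilde o_i-x|^2\le4\epsilon+\epsilon^2\le\varepsilon^2$.

By Markov's inequality, the desired event has probability at least $1/2$ under the shifted law. The density of that law has second moment at most $e^{\Lambda_m^2/\sigma^2}$. By Cauchy–Schwarz, the original probability is at least $\frac14e^{-\Lambda_m^2/\sigma^2}$. Finally, $\Lambda_m$ is bounded in terms of $\varepsilon,\delta,\sigma$. ∎

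### 3.2 Evolution Under the MLP

Define

$$r(c)=\frac{M(c)}c,\qquad g(c)=\frac{M_1-r(c)}{1-c},\qquad B(c)=g(c)\,\frac{M_1+\kappa c\,g(c)}{r(c)+\kappa g(c)},$$

extended continuously to $[0,1]$.

**Lemma 3.3.** *The kernel $M$ is odd and smooth on $[-1,1]$, and $m_k>0$ for all odd $k$. On $[0,1]$, the function $1/r$ is concave and $B$ is strictly increasing.*

*Proof.* Smoothness up to the endpoints follows from Gaussian integration by parts, since all derivatives of tanh are bounded.

The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). Equivalently, $\tanh x=\mathbb E\operatorname{sign}(x+SZ)$ for a random $S>0$ and an independent standard Gaussian $Z$. Each step of the recursion for $k_j$ therefore composes the normalized previous kernel with a function

$$c\mapsto\tfrac2\pi\mathbb E\arcsin(\tau\tau'c),$$

where $\tau,\tau'\in(0,1)$ are random. These functions are odd, have positive odd coefficients, and extend analytically to maps of the upper half-plane into itself. The same then holds for $M$.

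A real analytic function on $(-1,1)$ with such an extension has the form $f(0)+\int c(1-tc)^{-1}\nu(dt)$, for a finite positive measure $\nu$ on $[-1,1]$ (Bhatia, 1997, §V.4). By oddness,

$$r(c)=\int\frac{\nu(dt)}{1-t^2c^2}.$$

So $1/r$ is a weighted harmonic mean of positive concave functions, and is concave. It follows that $g/r=M_1(1/r(c)-1/r(1))/(1-c)$ is nondecreasing. Also $g(c)=\sum_{k\ge3}m_k(1+\dots+c^{k-2})$ is positive and increasing. Hence $B=(M_1+\kappa cg)/(\kappa+r/g)$ is strictly increasing. ∎

### 3.3 Fixed Points of the Update Map

Describe a symmetric configuration by $z=(p,u)$, where $p$ is the off-diagonal entry and $q=p+u$ is the diagonal entry. Let $\rho=p/q$. On the quadrant $p,u\ge0$, with the origin removed, define

$$F_{\rm Att}(z)=(ap+b\rho,\ au),\qquad F_{\rm MLP}(z)=(\hat ap+M(\rho),\ \hat au+M_1-M(\rho)).$$

The composition $F=F_{\rm MLP}\circ F_{\rm Att}$ is the large-$n$ form of the map of Cowsik et al. Write $z\preceq\tilde z$ if $p\le\tilde p$ and $u\ge\tilde u$. Both half-steps preserve this order, because $\rho$ is monotone in it. Set

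$$\beta_0=B(0)=\frac{M_1(M_1-M'(0))}{M'(0)+\kappa(M_1-M'(0))},\qquad\beta_1=B(1)=M'(1)-M_1,$$

$$z(c)=\frac{\big(c\,(r(c)+\kappa g(c)),\ M_1-M(c)\big)}{1-\kappa},\qquad q_o=\frac{M_1}{1-\kappa},\qquad q_c=\frac{M_1+\kappa\beta}{1-\kappa}.$$

We define $c_*$ and $z_*=(p_*,u_*)$ as follows.

| Phase | Range | $c_*$ | $z_*$ |
|---|---|---|---|
| orthogonal | $\beta\le\beta_0$ | $0$ | $(0,q_o)$ |
| simplex | $\beta_0<\beta<\beta_1$ | $B^{-1}(\beta)$ | $z(c_*)$ |
| collapsed | $\beta\ge\beta_1$ | $1$ | $(q_c,0)$ |

Let $q_*=p_*+u_*$ and $\rho_*=p_*/q_*$. After the attention block, this configuration has squared norm $q_*'=aq_*+b\rho_*$ and cosine $c_*$.

**Proposition 3.4.** *We have $F^t(z)\to z_*$ whenever $p>0$ and $u>0$. The condition $p>0$ can be dropped if $\beta\le\beta_0$, and the condition $u>0$ if $\beta\ge\beta_1$. Convergence is uniform on compact sets of such points. The derivative $dF_{z_*}$ has spectral radius at most one.*

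The proof is in Appendix B. The edge of chaos is $\beta=\beta_1$. The threshold $\beta_0$ is a second transition, inside the chaotic phase of Cowsik et al.

### 3.4 Convergence from Arbitrary Inputs

Let $C_*$ have diagonal entries $q_*$ and off-diagonal entries $p_*$.

**Theorem 3.5.** *Fix any hyperparameters as in Section 2. For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and every admissible input,*

$$\limsup_{t\to\infty}\ \mathbb P\big(\|C_t-C_*\|_\infty>\varepsilon\big)\le\varepsilon .$$

*Suppose moreover that $\beta\neq\beta_1$, $\delta\le q_i\le1/\delta$, and $0\le R_{ij}\le1-\delta$ for $i\ne j$. Then this probability is at most $\varepsilon$ for all $t\ge K(\varepsilon,\delta)\log n$. For $\beta>\beta_0$, the order $\log n$ cannot be improved.*

The proof is in Appendix C. All overlaps eventually become nonnegative, and their mean reaches order one in $O(\log n)$ layers. Lemma 3.2 then brings the tokens near $C_*$ with a probability independent of $n$, and Lemma 3.1(b) keeps them there.

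### 3.5 Propagation of Gradients

Two kinds of perturbation compete: those of individual tokens, and those of the mean token. Their exponents are

$$\lambda_{\rm loc}=\log\Big(\kappa+\frac{aM'(1)}{q_*'}\Big),\qquad\lambda_{\rm mean}=\log\Big[\Big(1+\frac\beta{q_*}\Big)\Big(\kappa+\frac{aM'(c_*)}{q_*'}\Big)\Big].$$

Put $\lambda_g=\max(\lambda_{\rm loc},\lambda_{\rm mean})$.

**Theorem 3.6.** *Fix any hyperparameters as in Section 2.*

*(i) For every $n$ and every admissible input, $\liminf_{L\to\infty}L^{-1}\log\|\Xi_L\|^2>0$ almost surely.*

*(ii) We have $\lambda_g>0$ and*

$$\lim_{n\to\infty}\ \sup_{\text{admissible inputs}}\ \limsup_{L\to\infty}\ \mathbb E\big|L^{-1}\log\|\Xi_L\|^2-\lambda_g\big|=0 .$$

The proof is in Appendix D. The result transfers to the Frobenius norm of the Jacobian. Given the weights, $|J_L\xi|^2/\|J_L\|_F^2$ is a convex combination of $\chi_1^2$ variables, so the mean absolute value of its logarithm is bounded by a universal constant. Proposition 2.1 therefore gives, for every $\varepsilon>0$,

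$$\lim_{n\to\infty}\limsup_{L\to\infty}\limsup_{d\to\infty}\ \mathbb P\Big(\Big|\frac1L\log\frac{\|J_L\|_F^2}{nd}-\lambda_g\Big|>\varepsilon\Big)=0 .$$

## 4. Consequences for Trainability

Cowsik et al. propose initializing where the angle and gradient exponents both vanish. In the collapsed phase the angle multiplier is

$$e^{\lambda_{\rm loc}}=\kappa+(1-\kappa)\frac{M'(1)}{M_1+\beta},$$

which equals one exactly at $\beta=\beta_1$. There $\lambda_g=\log(1+\beta_1/q_*)>0$. At infinite width the two conditions can therefore hold only approximately, and no phase has asymptotically vanishing gradients.

This is compatible with decay measured at moderate depth. For an input at the collapsed fixed point, the logit derivatives contribute nothing, and recursion (10) below gives exactly

$$\|\Xi_L\|^2=(1-n^{-1})\,e^{L\lambda_{\rm loc}}+n^{-1}e^{L\lambda_{\rm mean}}.$$

When $\lambda_{\rm loc}<0$, the growing term reaches order one only at $L\approx(\log n)/\lambda_{\rm mean}$.

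**Conclusion.** Permutation symmetry is a consequence of the dynamics in this ensemble, at every fixed temperature and in all three phases. The same attractor determines the gradient exponent. Our theorems take the width to infinity first, and they concern unmasked attention and bias-free tanh blocks. They make no claim about the loss after training.

## Appendix A. The Infinite-Width Limit

We prove Proposition 2.1 by tracking the joint Gram matrix of the $n$ tokens and $n$ tangents, with inner products divided by $d$. The initial values converge by the law of large numbers. Condition on the preceding layers and use three facts.

1. A fresh Gaussian matrix with entry variance $s^2/d$ multiplies the Gram matrix of finitely many vectors by $s^2$, up to $o_{\mathbb P}(1)$. Their images are asymptotically orthogonal to all earlier vectors. This produces the direct sums in (1).
2. Given $W_K$, the numbers $(W_Qy)\cdot(W_K\tilde y)/\sqrt d$ are jointly Gaussian. By fact 1, their covariances converge to those of $\sigma G(y\otimes\tilde y)$. Taking $y,\tilde y$ among the normalized tokens and their tangents gives the logits and their derivatives.
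3. In each MLP sublayer the coordinates are conditionally i.i.d., so inner products of values and tangents converge to their Gaussian expectations. Differentiating under these expectations, which is allowed because tanh has bounded derivatives, identifies them with $M$ and its derivatives in the tangent directions. These are the inner products of $\Phi$ and $D\Phi$.

The limiting update is continuous in the incoming Gram matrix and the logits as long as the tokens are nonzero. Induction over the layers completes the proof. ∎

## Appendix B. The Update Map

**Fixed points.** Consider a fixed point with $p,u>0$, and let $c$ be its cosine after attention. Put

$$s=\frac{M_1-M(c)}{1-c}=r+g=M_1+cg .$$

The equation for $u$ gives $u=(1-c)s/(1-\kappa)$. Hence $q'=as/(1-\kappa)$ and $q=(M_1+\kappa cg)/(1-\kappa)$. The equation for $p$ is

$$1=(1+\beta/q)(\kappa+ar/q')=(1+\beta/q)(r+\kappa g)/s,\tag{4}$$

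which is equivalent to $\beta=B(c)$. Thus $z=z(c)$, and substitution proves the converse. The only boundary fixed points are $z(0)=(0,q_o)$ and $(q_c,0)$.

The curve $z(c)$ is increasing, and $F$ is increasing in $b$. Therefore $F(z(c))\succeq z(c)$ if $B(c)\le\beta$, and $F(z(c))\preceq z(c)$ if $B(c)\ge\beta$. Every orbit satisfies $\limsup q_t\le q_c$ and $\limsup u_t\le q_o$. We also need the multiplier

$$\mu(q)=(a+b/q)\big(\hat a+M'(0)/(aq)\big).$$

The computation in (4), at $c=0$, shows that $\mu(q_o)>1$ exactly when $\beta>\beta_0$.

**Upper bound.** We claim that $\limsup p_t\le p_*$ and $\liminf u_t\ge u_*$. This is immediate if $\beta\ge\beta_1$.

If $\beta<\beta_1$, then $q_c$ is smaller than the first coordinate of $z(1)$. Since $u_t>0$, some iterate satisfies $z_t\preceq z(c)$ with $c_*<c<1$. The orbit of $z(c)$ decreases to a fixed point that is $\succeq z_*$ and has $u>0$. That point must be $z_*$.

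**Lower bound.** We claim that $\liminf p_t\ge p_*$ and $\limsup u_t\le u_*$. This is immediate if $\beta\le\beta_0$.

Otherwise let $c_t$ be the cosine after attention. If $c_t\to0$, then $z_t\to(0,q_o)$ and $p_{t+1}/p_t\to\mu(q_o)>1$, which is impossible. So $c_t\ge\eta>0$ infinitely often. At late such times, $p_{t+1}\ge M(\eta)$ and $u_{t+1}\le q_o-M(\eta)/2$. Hence $z_{t+1}\succeq z(c)$ for some small $c>0$. The orbit of $z(c)$ increases to a fixed point that is $\preceq z_*$ and has $p>0$, which is again $z_*$.

**Stability.** Enclosing a compact set in an order interval gives uniform convergence. In particular $z_*$ is stable within the quadrant. In the interior case this excludes eigenvalues outside the unit circle. At $(0,q_o)$ the derivative is triangular, with eigenvalues $\kappa$ and $\mu(q_o)\le1$. At $(q_c,0)$ its eigenvalues are $\kappa$ and $e^{\lambda_{\rm loc}}\le1$. ∎

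We will use one consequence.

**(S)** *For each $\varepsilon>0$ there is $\eta>0$ such that every sequence in the quadrant with $z_0=z_*$ and $|z_{t+1}-F(z_t)|\le\eta$ stays within $\varepsilon$ of $z_*$.*

To see this, choose a small ball whose exact orbits stay within $\varepsilon/2$ of $z_*$. Choose $T$ such that $F^T$ maps it into the ball of half the radius. Then apply uniform continuity in blocks of $T$ steps.

## Appendix C. Proof of Theorem 3.5

For $i\ne j$, put

$$u_{ij}=\sqrt{q_iq_j}-C_{ij},\qquad v_{ij}=\tfrac12(q_i+q_j)-C_{ij}\ge u_{ij}.$$

On positive semidefinite matrices, $u_{ij}$ is superadditive and $v_{ij}$ is linear. Hence

$$u'_{ij}\ge au_{ij},\qquad v'_{ij}=av_{ij}+\tfrac b2|o_i-o_j|^2,\tag{5}$$

$$u''_{ij}\ge\hat au'_{ij}+M_1-M(R'_{ij}),\qquad v''_{ij}=\hat av'_{ij}+M_1-M(R'_{ij}).\tag{6}$$

The bound $(C_{ij},u_{ij})\preceq z$ implies $R_{ij}\le\rho(z)$. The bound $(C_{ij},v_{ij})\succeq z$ implies $R_{ij}\ge\rho(z)$. By (6), the MLP preserves each of these two bounds, with $z$ replaced by $F_{\rm MLP}(z)$.

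### C.1 An absorbing set

The norms obey

$$q_i''=\kappa q_i+\kappa\beta O_{ii}+M_1,\qquad0\le O_{ii}\le1.\tag{7}$$

For any $q_+>q_c$, they therefore enter $[M_1,q_+]$ and stay there. From then on, (5) and (6) give $u''_{ij}\ge f(u_{ij})$, where

$$f(u)=\kappa u+M_1-M\Big(1-\frac{au}{aq_++b}\Big).$$

If $\beta<\beta_1$, choose $q_+$ so close to $q_c$ that $f'(0)>1$. Since $f$ is increasing, there is $u_->0$ such that each positive $u_{ij}$ eventually exceeds $u_-$ and stays above it. Take $u_-$ small enough that $c_1:=1-u_-/q_+>\rho_*$. If $\beta\ge\beta_1$, put $u_-=0$ and $c_1=1$. The set

$$\mathcal K=\{C\ge0:\ M_1\le q_i\le q_+,\ u_{ij}\ge u_-\}$$

is invariant. On it, $R_{ij}\le c_1$ for $i\neq j$, and $C''\ge\kappa C$.

**Lemma C.1.** *Every admissible input enters $\mathcal K$ almost surely. Inputs as in the second part of Theorem 3.5 enter within a deterministic time independent of $n$.*

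*Proof.* Since $u''_{ij}\ge\kappa u_{ij}$, the preceding discussion proves everything except that $C_t\ge0$ eventually.

In the first layer, $|R'_{ij}|<1$ for $i\ne j$, so the entrywise powers of $R'$ tend to the identity. By Lemma 3.3, $C_1$ is positive definite. Choose a positive constant matrix $\Theta_1$ such that $C_1-\Theta_1$ is positive semidefinite, and then $\epsilon>0$ with $\Theta_1\ge\pm\epsilon C_1$. With $D=\operatorname{diag}(q_i^{-1/2})$, evolve $\Theta$ by

$$\Theta'=a\Theta+bAD\Theta DA^\top,\qquad\Theta''=\hat a\Theta'+r(R')\circ(D'\Theta'D'),$$

where $\circ$ is the entrywise product. These linear maps also evolve $C$. They preserve entrywise nonnegativity and positive semidefiniteness, because $r$ is an even power series with nonnegative coefficients. So the relations between $\Theta_t$ and $C_t$ persist. For every probability vector $\pi$,

$$\Big|\sum_i\pi_iY_i\Big|^2\ge\pi^\top D\Theta D\pi\ge\epsilon/n .$$

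The point of the convex hull nearest to the origin thus gives, at every layer $t\ge1$, a unit vector $e$ with $e\cdot Y_i\ge\delta:=\sqrt{\epsilon/n}$ for all $i$.

Apply Lemma 3.2 with $\varepsilon<\min(1/n,\delta^2/4)$. With conditional probability bounded below uniformly in time, all entries of $O$ are at least $\delta^2/2$. On this event, attention increases every negative $R_{ij}$ by at least $b\delta^2/(2\max_kq_k')$, and keeps nonnegative entries nonnegative. The MLP preserves signs and does not increase $|R_{ij}|$, because $|M(c)|\le M_1|c|$. The norms are bounded in time, so a fixed number of consecutive such events makes $C\ge0$. Such a run occurs almost surely. ∎

### C.2 Growth of the mean overlap

**Lemma C.2.** *If $\beta>\beta_0$, there is $\gamma>0$ such that, from every state in $\mathcal K$, the hitting time of $\{\langle C\rangle>\gamma\}$ has mean at most $K\log n$.*

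*Proof.* Choose $\tilde q>q_o$ with $\mu:=\mu(\tilde q)>1$, and $t_0\ge1$ with $q_o+\kappa^{t_0}q_+<\tilde q$. Write $\mathsf m_t=\langle C_t\rangle$. Fix $T>t_0$, and consider any sequence of states in $\mathcal K$, with $n$ varying, such that $\mathsf m_0\to0$.

By Lemma 3.1(c), both $\mathsf m_t$ and $\operatorname{avg}_iO_{ii}$ tend to zero in probability for $t\le T$. So does $\Delta\le\langle R\rangle^{1/2}$. By (7), for $t_0\le t\le T$, all but $o_{\mathbb P}(n)$ tokens have $q_i\le\tilde q$ and $q_i'\le a\tilde q$. Let $\Pi$ and $\Pi'$ be the coordinate projections onto the tokens satisfying these two bounds.

Put $H_{t_0}=\min(C_{t_0}/\mathsf m_0,1)$, entrywise. The matrix $C_{t_0}$ dominates a fixed multiple of the first layer's $O$. Lemma 3.1(c) therefore gives $\mathbb E\langle H_{t_0}\rangle^{-1}\le K_0$, with $K_0$ independent of $T$. Define

$$H_{t+1}=\Big(\hat a+\frac{M'(0)}{a\tilde q}\Big)\,\Pi'\Big(aH_t+\frac b{\tilde q}A\Pi H_t\Pi A^\top\Big)\Pi'.$$

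Since $M(c)\ge M'(0)c$ for $c\ge0$, we have $C_t\ge\mathsf m_0H_t$. The entries of $H_t$ are bounded by $\mu^T$. Lemma 3.1(b), applied conditionally on the past, gives $\langle H_{t+1}\rangle=\mu\langle H_t\rangle+o_{\mathbb P}(1)$.

Thus $\mathsf m_T/\mathsf m_0\ge\frac12\mu^{T-t_0}\langle H_{t_0}\rangle$ with probability tending to one. Since always $\mathsf m_T/\mathsf m_0\ge\kappa^T$,

$$\liminf\mathbb E\log(\mathsf m_T/\mathsf m_0)\ge(T-t_0)\log\mu-\log(2K_0).$$

Choose $T$ to make the right side at least 2. The sequence was arbitrary, so there is $\gamma>0$ such that the expectation is at least 1 whenever $\mathsf m_0\le\gamma$. Finally $M_1/n\le\mathsf m_t\le q_+$, and optional stopping along multiples of $T$ proves the lemma. ∎

### C.3 Reaching the attractor

Let $x_{ij}=(q_i,q_j,R_{ij})$ and $y_*=(q_*,q_*,\rho_*)$. Let $V(C)$ be the root mean square of $|x_{ij}-y_*|$ over $i\ne j$.

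**Lemma C.3.** *For $\gamma,\omega_0>0$ there are $T$ and $\mathsf p>0$ such that, for all large $n$, we have $\mathbb P(V(C_T)\le\omega_0)\ge\mathsf p$ from every state in $\mathcal K$ with $\langle C\rangle>\gamma$. If $\beta\le\beta_0$, no condition on $\langle C\rangle$ is needed.*

*Proof. Upper comparison.* Fix $T$. By Lemma 3.1(a), with probability $1-o(1)$, all attention weights in these $T$ layers are at most $n^{-1/2}$. Then

$$O_{ik}\le\max_{j\ne l}R_{jl}+n^{-1/2}.$$

By (5) and (6), at each time $t\le T$ all pairs satisfy

$$(C_{ij},u_{ij})\preceq F^t(q_+,u_-)\tag{8}$$

up to an error $o(1)$. The right side tends to $z_*$ as $t\to\infty$. If $\beta\le\beta_0$, this makes all off-diagonal overlaps and all $O_{ii}$ small, and (7) finishes the proof.

*Lower comparison.* Let $\varepsilon>0$ be small. By Lemma 3.1(c), there is $\delta_0(\varepsilon,\gamma)>0$ such that, with probability at least $1/2$, all but $\varepsilon n$ tokens have $\operatorname{avg}_kO_{ik}\ge\delta_0$ in layer 0. Since $C''\ge\kappa C$, these tokens satisfy

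$$\bar Y\cdot Y_i=\operatorname{avg}_kR_{ik}\ge\delta(\varepsilon,\gamma,T)>0$$

in layers $1,\dots,T-1$. Apply Lemma 3.2 in each of these layers, with $e=\bar Y$. With probability bounded below independently of $n$, there is a set $I$ of at least $(1-T\varepsilon)n$ tokens such that, in each of these layers and for all $i,j\in I$,

$$O_{ij}\ge\langle R\rangle-2\varepsilon,\qquad|o_i-o_j|\le2\varepsilon .$$

At time 1 we have $(C_{ij},v_{ij})\succeq(0,q_+)$ and $\langle R\rangle\ge\kappa\gamma/q_+$. For small $\varepsilon$, it follows that at time 2 we have $(C_{ij},v_{ij})\succeq z_2$ on $I$, where $z_2$ has positive coordinates and depends only on $\gamma$.

At later times, a lower bound $z$ on $I$ implies $\langle R\rangle\ge\rho(z)-2T\varepsilon$. By (5) and (6), at time $T$,

$$(C_{ij},v_{ij})\succeq F^{T-2}(z_2)\qquad(i\ne j\in I),\tag{9}$$

up to an error tending to zero with $\varepsilon$.

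Choose first $T$ large, then $\varepsilon$ small, then $n$ large. The two events intersect with probability bounded below. On the intersection, (8), (9) and $u_{ij}\le v_{ij}$ place $C_{ij}$ near $p_*$, and both $u_{ij}$ and $v_{ij}$ near $u_*$, for all $i\ne j\in I$. Since $v_{ij}-u_{ij}=\frac12(\sqrt{q_i}-\sqrt{q_j})^2$, both norms are near $q_*$. The remaining pairs form an arbitrarily small fraction. ∎

### C.4 Staying near the attractor

**Lemma C.4.** *Let $\beta\ne\beta_1$ and $\varepsilon>0$. There are $\omega_0,K_1>0$ such that the following holds for large $n$. If $C_0\in\mathcal K$ and $V(C_0)\le\omega_0$, then with probability at least $1-\varepsilon$ we have $\|C_t-C_*\|_\infty\le\varepsilon$ for all $K_1\log n\le t\le n^{1/4}$.*

*Proof.* The update of $x_{ij}$ is a Lipschitz function of $(x_{ij},O_{ii},O_{jj},O_{ij})$. Let $\Psi_N$ be this update with the last three arguments all equal to $N$. It contracts differences in the two norm coordinates by the factor $\kappa$. When both norms equal $q$, it acts on the cosine by

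$$\psi(c)=\frac{\hat a(aqc+bN)+M\big(\frac{aqc+bN}{aq+bN}\big)}{\hat a(aq+bN)+M_1}.$$

This function is increasing and strictly convex on $[0,1]$, and $\psi(1)=1$. At $(q,N)=(q_*,\rho_*)$ it fixes $\rho_*$.

If $\beta<\beta_1$, every chord of $\psi$ from $\rho_*$ to a point of $[0,c_1]$ has slope at most that of the chord to $c_1$, which is less than one. If $\beta>\beta_1$, all slopes are at most $\psi'(1)=e^{\lambda_{\rm loc}}<1$. These bounds persist under small changes of $q$, $N$ and the base point.

Use a weighted $\ell^1$ norm on triples, with a large weight on the first two coordinates. We obtain $\theta<1$ such that

$$|\Psi_N(x)-\Psi_N(y)|\le\theta|x-y|$$

for all $x\in[M_1,q_+]^2\times[0,c_1]$, all $y=(q,q,\rho)$ near $y_*$, and all $N$ near $\rho_*$.

Define a reference point $y_t$, with cosine $\rho_t$, by $y_0=y_*$ and $y_{t+1}=\Psi_{N_t}(y_t)$, where $N_t=\langle R_t\rangle$. Let $V_t$ be the root mean square of $|x_{ij}(t)-y_t|$. Then

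$$|N_t-\rho_t|\le V_t+1/n,\qquad\Delta_t\le V_t+n^{-1/2}.$$

Let $\tau$ be the first time at which $V_t>\omega$. The map $y\mapsto\Psi_\rho(y)$ is $F$ in other coordinates. By (S), for small $\omega$ and large $n$, the point $y_t$ stays as near to $y_*$ as we wish until time $\tau$.

Lemma 3.1(b) with $H=R$ gives $\mathbb E|O_{ik}-N_t|^2\le K\Delta_t^3$, conditionally on the past $\mathcal F_t$. After decreasing $\omega$, on $\{\tau>t\}$ we have

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\theta V_t+K(V_t+n^{-1/2})^{3/2}\le\theta_1V_t+Kn^{-3/4},\qquad\theta<\theta_1<1 .$$

Hence $\mathbb E[V_t;\tau\ge t]\le K\theta_1^t\omega_0+Kn^{-3/4}$. Markov's inequality and a union bound give

$$\mathbb P(\tau\le n^{1/4})\le K\omega_0/\omega+o(1).$$

Choose $\omega_0$ to make this less than $\varepsilon/2$, and take $t_1=O(\log n)$ with $\theta_1^{t_1}\le1/n$. Outside a further event of probability $o(1)$, the same union bound gives $V_t\le n^{-1/4}$ for $t_1\le t\le n^{1/4}$. Likewise, Lemma 3.1(a) gives $\max w_{ij}\le n^{1/16}$ in all these layers. Consequently

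$$\|O-N_t\|_\infty\le\Delta_t\max w_{ij}^2\le2n^{-1/8}.$$

Applying the contraction to each pair yields $\max|x_{ij}(t)-y_t|\le K(n^{-1}+n^{-1/8})$ for $2t_1\le t\le n^{1/4}$. ∎

### C.5 Conclusion away from the edge of chaos

Let $\beta\ne\beta_1$. By Lemmas C.2 and C.3, the hitting time of $\{V\le\omega_0\}$ has mean $O(\log n)$, uniformly on $\mathcal K$. Markov's inequality and Lemma C.4 then give a deterministic time $t_n=O(\log n)$ with

$$\sup_{C_0\in\mathcal K}\mathbb P(\|C_{t_n}-C_*\|_\infty>\varepsilon)\le2\varepsilon .$$

Since $\mathcal K$ is invariant, the Markov property extends this bound to all $t\ge t_n$. Lemma C.1 now proves the first two claims of the theorem for $\beta\ne\beta_1$.

For sharpness, take $C_0$ to be the identity. Lemma 3.1(c) gives $\mathbb E\langle C_t\rangle\le K^t/n$. This tends to zero when $t$ is a sufficiently small multiple of $\log n$, whereas $p_*>0$ for $\beta>\beta_0$.

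### C.6 The edge of chaos

Let $\beta=\beta_1$ and fix $n$. We show that $C_t\to C_*$ almost surely. Use the lower comparison of Lemma C.3 with $\varepsilon<1/(Tn)$, recalling that $\langle C\rangle\ge M_1/n$ on $\mathcal K$. Together with (7), it shows that each neighborhood of $C_*$ is reached in bounded time with probability bounded below. It therefore suffices to prove convergence with probability at least $1/2$ from a small neighborhood.

Write $x=q-q_*$ and $h=(a/q_*')^2$. Expanding $F$ at $z_*$ gives

$$x''=\kappa x-\kappa\beta u/q_*+O(u|x|),$$

$$u''=u+hu\Big[-M'(1)x+\Big(\frac{\beta M'(1)}{q_*}-\frac{M''(1)}2\Big)u\Big]+O\big(u(u^2+x^2)\big).$$

Thus one step changes $W_0=u\big(1-hM'(1)x/(1-\kappa)\big)$ by $-h\chi u^2+O(u(u^2+x^2))$, where

$$\chi=\frac{M''(1)}2-\frac{\beta M'(1)}{M_1+\kappa\beta}.$$

Here $\beta=r'(1)$, and concavity of $1/r$ gives $rr''\ge2(r')^2$. So $M''(1)/2\ge\beta M'(1)/M_1$, and $\chi>0$. Also $(x'')^2\le\kappa x^2+Ku^2$ near $z_*$. For small $\epsilon>0$, the function $W=W_0+\epsilon x^2$ is therefore comparable to $u+x^2$ near $z_*$, and satisfies

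$$W(F(z))\le W(z)-K^{-1}(u^2+x^2).$$

Start from $z_0=(\min C_{ij},\max v_{ij})$, with the extrema taken over $i\ne j$, and define

$$z_{t+1}=F_{\rm MLP}\big(F_{\rm Att}(z_t)+(0,e_t)\big),\qquad e_t=\tfrac b2\max_{i,j}|o_i-o_j|^2 .$$

By (5) and (6), $(C_{ij},v_{ij})\succeq z_t$ at all times. Hence $|Y_i-Y_j|^2\le Ku_t$ and $e_t\le Ku_t$. Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so

$$|o_i-o_j|\le2\sigma\max_l\big|G\big((Y_i-Y_j)\otimes(Y_l-Y_1)\big)\big|\,\max_l|Y_l-Y_1| .$$

It follows that $\mathbb E[e_t\mid\mathcal F_t]\le K_nu_t^3$, for a constant $K_n$ depending on $n$.

Stopped on leaving a sufficiently small neighborhood, $W(z_t)$ is thus a nonnegative supermartingale with drift at most $-(2K)^{-1}(u_t^2+x_t^2)$. From a still smaller neighborhood, with probability at least $1/2$ it never stops, and then $z_t\to z_*$ almost surely. Together with $\limsup q_i\le q_c$, this gives $C_t\to C_*$. ∎

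## Appendix D. Proof of Theorem 3.6

**Positivity of $\lambda_g$.** We compare chords and tangents of the convex function $M$, as in the analysis of MLP correlation maps. If $c_*<1$, the fixed point equation for $u$ reads

$$1=\kappa+\frac a{q_*'}\cdot\frac{M_1-M(c_*)}{1-c_*}.$$

Strict convexity then gives $\lambda_{\rm loc}>0$. If $c_*>0$, the equation for $p$ reads $1=(1+\beta/q_*)(\kappa+ar(c_*)/q_*')$. Since $M'(c_*)>r(c_*)$, we get $\lambda_{\rm mean}>0$.

### D.1 Lower bounds

Let $\eta_i=(\Xi_i-(Y_i\cdot\Xi_i)Y_i)/\sqrt{q_i}$ be the tangent of $Y_i$. Differentiating $\Phi(y)\cdot\Phi(\tilde y)=M(y\cdot\tilde y)$ shows that the vectors $\zeta_i=D\Phi(Y_i)\eta_i$ satisfy

$$\zeta_i\cdot\zeta_j=M'(R_{ij})\,\eta_i\cdot\eta_j+M''(R_{ij})(\eta_i\cdot Y_j)(\eta_j\cdot Y_i).$$

Consider the reflection that fixes the initial tokens and negates the initial tangents. Extend it to direct sums and tensor powers. All later tokens are even under it, so the terms that come from differentiating the logits are even. The Gram matrix $\Gamma$ of the odd parts of the tangents therefore starts at the identity and obeys

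$$\Gamma'=a\Gamma+bAD\Gamma DA^\top,\qquad\Gamma''=\hat a\Gamma'+M'(R')\circ(D'\Gamma'D').\tag{10}$$

Moreover $\|\Xi\|^2\ge n^{-1}\operatorname{tr}\Gamma$, and all entries of $\Gamma_t$ are positive for $t\ge1$.

*Proof of (i).* Once $C_t\in\mathcal K$, let $\theta_t>0$ be the largest number with $\Gamma_t\ge\theta_tC_t$. The recursion for $C$ is (10) with $r$ in place of $M'$. Since $M'\ge r$, the sequence $\theta_t$ is nondecreasing.

We have $O_{ik}\ge\min A_{jl}$. By Lemma 3.1(a), with conditional probability at least $1/2$, all entries of $R'$ therefore exceed a positive constant depending on $n$. On that event $\theta_t$ increases by a fixed factor greater than one. The martingale strong law gives $\liminf t^{-1}\log\theta_t>0$. Finally $\|\Xi_t\|^2\ge\theta_tM_1$. ∎

*Lower bound in (ii).* By (10), one layer multiplies $\Gamma_{11}$ and $\min_{i,j}\Gamma_{ij}$, respectively, by at least

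$$a\Big(\hat a+\frac{M'(1)}{q_1'}\Big)\qquad\text{and}\qquad\Big(a+\frac b{\max q_i}\Big)\Big(\hat a+\frac{\min M'(R'_{ij})}{\max q_i'}\Big).$$

Both factors are always at least $\kappa$. Also

$$|O_{ik}-\rho_*|\le\max_{j\ne l}|R_{jl}-\rho_*|+2\max A_{jl}.\tag{11}$$

By Theorem 3.5 and Lemma 3.1(a), for large $n$ and then large $t$, the two factors are close to $e^{\lambda_{\rm loc}}$ and $e^{\lambda_{\rm mean}}$ with probability close to one. The starting value $\log\min\Gamma_1$ is integrable, again by Lemma 3.1(a). Put $Z_L=L^{-1}\log\|\Xi_L\|^2$. Summing logarithms gives

$$\limsup_L\mathbb E(\lambda_g-Z_L)_+\longrightarrow0\quad(n\to\infty),\tag{12}$$

uniformly over admissible inputs.

### D.2 Upper bound

Dots denote derivatives in the direction $\Xi$. We have

$$\dot o_i=\sum_jA_{ij}\eta_j+\sum_j\dot A_{ij}Y_j .$$

Apply Lemma 3.1(b) to the Gram matrix of the vectors $\eta_j-\bar\eta$. It shows that the first sum differs from $\bar\eta$ by at most $K\Delta^{1/2}\|\eta\|^2$ in mean square.

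For the second sum, $\sum_j\dot A_{ij}=0$ implies

$$\Big|\sum_j\dot A_{ij}Y_j\Big|^2\le\Delta\operatorname{avg}_j(n\dot A_{ij})^2 .$$

Here $n\dot A_{ij}=\sigma w_{ij}(\dot S_{ij}-\operatorname{avg}_lw_{il}\dot S_{il})$, where $\dot S_{ij}=G(\eta_i\otimes Y_j+Y_i\otimes\eta_j)$ has variance $|\eta_i|^2+|\eta_j|^2$. Hölder's inequality and Lemma 3.1(a) now give

$$\mathbb E\|\dot o-\bar\eta\|^2\le K\Delta^{1/2}\|\eta\|^2 .\tag{13}$$

Since $|\zeta_i|^2=M'(1)|\eta_i|^2$, it follows that from every state at time $t\ge1$,

$$\mathbb E[\|\Xi_{t+1}\|^2\mid\mathcal F_t]\le K\|\Xi_t\|^2 .\tag{14}$$

Fix $T$. Consider any sequence of states with $n\to\infty$ and $\|C-C_*\|_\infty\to0$, and with arbitrary tangents normalized by $\|\Xi\|=1$. By (11), the configurations in the next $T$ layers converge in probability to their fixed point values, both before and after attention. The tangent norms are tight by (14). Below, $\approx$ and $\lesssim$ denote equality and inequality up to $o_{\mathbb P}(1)$.

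Define the scalars $\dot q=2\operatorname{avg}_iX_i\cdot\Xi_i$ and $\dot p=2\bar X\cdot\bar\Xi$. The empirical covariance operator of the $Y_i$ has norm at most $\Delta$, which tends to zero. Hence, at either half-step, with $(q,p)$ its fixed point values,

$$\bar\eta\approx\frac{\bar\Xi}{\sqrt q}-\frac{\dot q\,\bar X}{2q^{3/2}},\qquad2\bar Y\cdot\bar\eta\approx\frac{\dot p}q-\frac{p\,\dot q}{q^2}=:\dot\rho .$$

Under attention, $o_i\approx\bar Y$, and (13) gives

$$(\dot q',\dot p')\approx a(\dot q,\dot p)+b\dot\rho\,(1,1),$$

$$|\bar\Xi'|\lesssim\sqrt{a+b/q_*}\,|\bar\Xi|+K|\dot q|,\qquad\|\Xi'\|\lesssim\sqrt a\,\|\Xi\|+K(|\bar\Xi|+|\dot q|).$$

Under the MLP, the formula for $\zeta_i\cdot\zeta_j$ and the same covariance bound give

$$|\bar\zeta|^2\approx M'(c_*)|\bar\eta'|^2+M''(c_*)(\bar\eta'\cdot\bar Y')^2 .$$

Consequently

$$(\dot q'',\dot p'')\approx\hat a(\dot q',\dot p')+\big(0,\,M'(c_*)\dot\rho'\big),$$

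$$|\bar\Xi''|\lesssim\sqrt{\hat a+M'(c_*)/q_*'}\,|\bar\Xi'|+K|(\dot q',\dot p')|,\qquad\|\Xi''\|\lesssim\sqrt{\hat a+M'(1)/q_*'}\,\|\Xi'\| .$$

This system is triangular. The pair $(\dot q,\dot p)$ evolves by $dF_{z_*}$, whose spectral radius is at most one. It drives $|\bar\Xi|$, whose own multiplier is $e^{\lambda_{\rm mean}/2}$. Both drive $\|\Xi\|$, whose own multiplier is $e^{\lambda_{\rm loc}/2}$. Since $\lambda_g>0$, for every $\varepsilon>0$ we obtain

$$\|\Xi_T\|^2\lesssim K_\varepsilon e^{(\lambda_g+\varepsilon)T},$$

with $K_\varepsilon$ independent of $T$.

By (14), the positive parts of the logarithms are uniformly integrable. Choose $T$ large. Since the sequence of states was arbitrary, the following holds for all large $n$ and all states sufficiently near $C_*$: the expected increase of $\log\|\Xi\|^2$ over $T$ layers is at most $(\lambda_g+2\varepsilon)T$. From any other state it is at most $T\log K$, by (14).

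Theorem 3.5 makes those other states arbitrarily unlikely at late times. Summing over blocks of $T$ layers gives $\limsup_L\mathbb EZ_L\le\lambda_g+3\varepsilon$ for large $n$, uniformly over admissible inputs. Combine this with (12) and the identity $|Z_L-\lambda_g|=(Z_L-\lambda_g)+2(\lambda_g-Z_L)_+$ to obtain (ii). ∎
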